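# Implicit Binarization by Cubic Damping and Adaptive Friction

Claude

*Autonomous unpublished manuscript*

## Abstract

Cubically damped momentum (CD) and individual kinetic friction adaptive descent (iKFAD) are competitive with Adam, and their recommended setting has no linear friction. We ask which classifier they select when the training data can be fitted. They do not maximize a margin, and are instead biased toward weights in $\{-1,1\}$. For homogeneous networks, including ReLU networks, once the energy is low enough to certify a fit, the weights grow like $\sqrt t$. Their rescaled limit points are stationary for the quantization penalty $\sum_i(y_i^2-1)^2$ under the constraint of correct classification. Either the rescaled weights converge to a vector in $\{-1,0,1\}^d$, or the normalized margin tends to zero. Every binary classifier that fits the data attracts an open set of initial conditions. For linear models we treat all initial conditions and the discrete mini-batch CD scheme, and we show that any positive linear friction restores the maximum-margin solution. On high-dimensional random data, CD started from rest converges to the coordinate-wise majority vote of the examples.

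## 1 Introduction

An overparameterized classifier can fit its training set in many ways, and the optimizer decides which of them is found. For losses with exponential tails, this choice is usually described by a margin. Gradient descent and its momentum variant maximize the Euclidean margin of a linear model [4, 8], while full-batch Adam maximizes the $\ell_\infty$ margin [9].

Karoni, Rajpal, Leimkuhler and Stoltz [1] proposed two optimizers in which each parameter has its own friction, regulated by its kinetic energy:

$$
\begin{aligned}
\text{CD:}\quad&\dot x=p,\qquad \dot p=-\nabla f(x)-\gamma p-c[p]^3,\\
\text{iKFAD:}\quad&\dot x=p,\qquad \dot p=-\nabla f(x)-\gamma p-\xi\star p,\qquad \dot\xi=[p]^2/\rho-\alpha\xi .
\end{aligned}
$$

Powers $[\cdot]^k$ and products $\star$ are taken coordinate by coordinate. The theory in [1] concerns $\gamma>0$ and objectives with a unique minimizer. The experiments there favour $\gamma=0$, which saves a hyperparameter. We ask what these optimizers learn at $\gamma=0$ on a classification problem, where the loss has no minimizer.

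Free motion suggests an unusual answer. Where the gradient is negligible, a coordinate of CD with $p_i(0)\neq0$ satisfies

$$
p_i(t)=\frac{p_i(0)}{\sqrt{1+2c\,p_i(0)^2\,t}}\sim\frac{\operatorname{sign}p_i(0)}{\sqrt{2ct}} . \tag{1}
$$

The momentum forgets its size and keeps its sign. It is also not integrable, so $x_i(t)\sim\pm\sqrt{2t/c}$. Free motion therefore binarizes the weights.

Training is not free motion. The ray selected by (1) may leave the set of correct classifiers. The trajectory then rebounds from the loss, possibly infinitely often, and the rebounds mix the coordinates. We construct a Lyapunov function that controls all of these rebounds, for both optimizers. It shows that $y=x/\sqrt{2t/c}$ is driven to the stationary points of

$$
\min_{y\in\mathbb R^d}\ Q(y)=\frac14\sum_{i=1}^d(y_i^2-1)^2\qquad\text{subject to}\qquad q_k(y)\ge0,\quad k=1,\dots,N, \tag{Q}
$$

where $q_k$ is the margin of the $k$th example. Penalties of this kind are normally added by hand to train quantized networks. Here the penalty is produced by the damping.

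## 2 Methodology

**Model and loss.** Let $f(x)=\sum_{k=1}^N\ell(q_k(x))$, with $\ell(q)=\mathrm e^{-q}$ or $\ell(q)=\log(1+\mathrm e^{-q})$. Write $q_{\min}=\min_kq_k$ and $\lambda=-\ell'$. Both losses satisfy

$$
0<\ell''\le\lambda\le\ell\le \mathrm e^{-q}\ \text{ on }\mathbb R,\qquad \lambda\ge\ell/2\ \text{ on }[0,\infty),\qquad \lambda(q)\sim \mathrm e^{-q}\ \text{ as }q\to\infty. \tag{2}
$$

Each $q_k$ is locally Lipschitz, positively homogeneous of degree $L\ge1$, and either $C^1$ or semialgebraic. This covers linear models and bias-free ReLU networks of depth $L$. We use three facts about the Clarke subdifferential $\partial q_k$.

- It is locally bounded and upper semicontinuous, with compact convex values.
- For $s>0$ we have $\partial q_k(sx)=s^{L-1}\partial q_k(x)$, and $g\cdot x=Lq_k(x)$ for all $g\in\partial q_k(x)$ [5, Theorem B.2].
- Along an absolutely continuous curve, at almost every time, $\frac{d}{dt}q_k(x)=g\cdot\dot x$ for all $g\in\partial q_k(x)$ [17, Theorem 5.8].

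**Dynamics.** The two optimizers are cases of

$$
\dot x=p,\qquad \dot p=-\nabla f(x)-\gamma p-\xi\star p,\qquad \theta\dot\xi=c[p]^2-\xi . \tag{3}
$$

CD has $\theta=0$. iKFAD has $\theta=1/\alpha$, $c=1/(\alpha\rho)$ and $\xi(0)\ge0$, so that $\xi\ge0$ at all times. For nonsmooth models, $-\nabla f(x(t))$ stands for $\sum_k\lambda(q_k(x(t)))g_k(t)$ with any measurable $g_k(t)\in\partial q_k(x(t))$. Solutions are locally absolutely continuous on $[0,\infty)$ and satisfy (3) almost everywhere. The energy is $H=f(x)+\frac12\|p\|^2$, and $\|\cdot\|$ is the Euclidean norm.

**Self-similar variables.** Let $\gamma=0$, $s=\sqrt{2t/c}$ and $\tau=\log s$. Define

$$
y=\frac xs,\quad u=csp,\quad w=u-y,\quad \zeta=2t\xi,\quad \phi=2ct\,f(x),\quad F=-c^2s^3\nabla f(x),\quad \varepsilon=\frac{\theta}{2t}.
$$

With a prime denoting $d/d\tau=2t\,d/dt$, system (3) becomes

$$
y'=w,\qquad w'=y-\zeta\star u+F,\qquad (\varepsilon\zeta)'=[u]^2-\zeta,\qquad \phi'=2\phi-F\cdot u . \tag{4}
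$$

For CD we have $\zeta=[u]^2$, and (4) gives

$$
\Big(\tfrac12\|w\|^2+Q(y)+\phi\Big)'=-(u-y)\cdot\big([u]^3-[y]^3\big)+\big(2\phi-F\cdot y\big). \tag{5}
$$

The first term on the right is nonpositive because cubing is monotone. By homogeneity, the second is nonpositive once the loss is small. Thus, in the expanding frame, CD is a damped particle in the potential $Q$, confined by the loss to the cone of correct classifiers. For iKFAD, one more term in the Lyapunov function accounts for the lag of the friction.

**Stationarity.** Let $y$ be feasible for (Q), with active set $I=\{k:q_k(y)=0\}$. It is a *Fritz John point* if there are $\nu_0\ge0$ and $\nu_k\ge0$ for $k\in I$, not all zero, such that

$$
\nu_0\big([y]^3-y\big)\in\sum_{k\in I}\nu_k\,\partial q_k(y).
$$

It is a *KKT point* if one can take $\nu_0=1$. The two notions agree under the usual qualification $0\notin\operatorname{conv}\bigcup_{k\in I}\partial q_k(y)$.

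## 3 Related Work

Friction-adaptive descent was introduced in [2], and its coordinate-wise versions in [1]. The closest analysis at $\gamma=0$ is by Rajpal and Leimkuhler [3]. For strongly convex objectives, they prove energy decay of order $1/t$ for a rank-one variant of iKFAD without stabilizer, and note that this carries over to iKFAD. The minimizer is unique there, so no selection problem arises. Attouch, Boţ and Csetnek [15] discuss how superlinear damping can prevent convergence on a flat set of minimizers. The long free path in (1) is the same phenomenon.

Margin maximization was proved for gradient descent on linear models in [4]. It was extended to steepest descent in [7], to momentum in [8], to Adam in [9], and to homogeneous networks in [5, 6]. Per-sample Adam can depart from the full-batch bias [11]. Gronich and Vardi [10] treat momentum steepest descent and Adam on smooth homogeneous networks, assuming that the direction converges and has positive margin. We make neither assumption, and the second can fail for (3) from every initial condition.

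Sign vectors appear as solutions of adaptive methods on specially structured least-squares problems in [12]. Explicit quantization penalties are used in, for example, [13]. The majority vote in Theorem 5 is the classical clipped Hebb rule for binary perceptrons [14]. The idea of seeking a Lyapunov function in self-similar variables comes from the study of blow-up in parabolic equations [16]. To our knowledge, the implicit bias of CD and iKFAD has not been studied, and (Q) has not previously been derived from an unregularized optimizer.

## 4 Theoretical Results

We first treat homogeneous networks in continuous time. We then sharpen the conclusions for linear classifiers and transfer them to the discrete CD scheme.

### 4.1 Homogeneous Networks

Our hypothesis is the inertial analogue of the separation condition in [5].

**Theorem 1.** *Consider a solution of (3) with $\gamma=0$ and $H(t_0)<\ell(0)$ for some $t_0$. There is $R\in[1,\sqrt d]$ such that*

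$$
\|y\|\to R,\qquad t\,f(x(t))\to0,\qquad 4ct\,H(t)\to R^2 .
$$

*Every limit point of $y$ is a Fritz John point of (Q), at which $Q=(d-R^2)/4$. Moreover, exactly one of the following holds.*

1. ***Quantization.** The vector $y$ converges to some $\bar y\in\{-1,0,1\}^d$ with $q_{\min}(\bar y)>0$, and*
$$\log\frac1{f(x(t))}\sim q_{\min}(\bar y)\,(2t/c)^{L/2}.$$
2. ***Margin collapse.** The normalized margin $q_{\min}(x(t))/\|x(t)\|^L$ tends to $0$.*

*Proof.* See Appendix A.3. ∎

Norms on $\mathbb R^d$ are equivalent, so margin collapse in one norm is collapse in all of them. The next result describes which quantized limits occur.

**Theorem 2.** *Let $\gamma=0$.*

*(a) For every $\sigma\in\{-1,1\}^d$ with $q_{\min}(\sigma)>0$, there is a nonempty open set of initial conditions from which $y\to\sigma$.*

*(b) For CD with $q_k\in C^2$, the initial conditions $(x_0,p_0)$ that lead to quantization with a zero entry in $\bar y$ form a Lebesgue-null set.*

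*Proof.* See Appendix A.4. ∎

By (a), even the binary separator with the worst margin is a stable outcome of training.

### 4.2 Linear Classifiers

Let $q_k(x)=a_k\cdot x$, where the label is absorbed into $a_k$. Let $A\in\mathbb R^{N\times d}$ have rows $a_k$. The data are *separable* if $m_*=\max_{\|v\|=1}\min_ka_k\cdot v>0$. The maximizer $v_*$ is then unique.

**Theorem 3.** *Consider (3) for a linear model on separable data, with any initial condition.*

*(a) If $\gamma=0$, the conclusions of Theorem 1 hold and every limit point of $y$ is a KKT point of (Q). For $A$ outside a fixed Lebesgue-null set, $y$ converges.*

*(b) If $\gamma>0$, then $x(t)/\|x(t)\|\to v_*$.*

*Proof.* See Appendix B. ∎

Part (b) agrees with what is known for linear momentum [8]. Together, the two parts show that the selected classifier is in general discontinuous at $\gamma=0$.

### 4.3 The Discrete CD Scheme

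At $\gamma=0$, the splitting scheme of [1] is

$$
p_{n+1}=\frac{p_n}{\sqrt{1+2c\,\delta t\,[p_n]^2}}-\delta t\,g_n,\qquad x_{n+1}=x_n+\delta t\,p_{n+1}. \tag{6}
$$

Fix an integer $B\ge1$. In each epoch of $B$ steps, partition the examples into $B$ batches and use each batch $S$ once, with $g_n=-B\sum_{k\in S}\lambda(a_k\cdot x_n)a_k$. The partition and its order may change arbitrarily between epochs. This includes full gradients and random reshuffling.

**Theorem 4.** *Consider a linear model on separable data and fix $(x_0,p_0)$. There is $\delta t^*>0$ such that, for every constant step $\delta t\in(0,\delta t^*)$ and every choice of batches, the conclusions of Theorem 3(a) hold for (6), with $t=n\,\delta t$.*

*Proof.* See Appendix C. ∎

The limit points solve the KKT conditions of (Q) exactly, with no error from the step size.

## 5 Examples

Both alternatives of Theorem 1 occur in natural problems.

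### 5.1 Two Points in the Plane

Take $a_1=(1,-2)$ and $a_2=(-1,3)$. The feasible cone is $2y_2\le y_1\le3y_2$, and its interior contains no vector of $\{-1,0,1\}^2$. A nonzero KKT point therefore lies on a boundary ray. It satisfies $y\cdot\nabla Q(y)=0$, which leaves the candidates $\sqrt{5/17}\,(2,1)$ and $\sqrt{5/41}\,(3,1)$.

At the first, $\nabla Q$ is a positive multiple of $a_1$. At the second, it is a negative multiple of $a_2$. By Theorem 3, every trajectory of CD or iKFAD with $\gamma=0$ satisfies

$$
\frac{x(t)}{\sqrt{2t/c}}\longrightarrow\sqrt{\frac5{17}}\,(2,1).
$$

The loss tends to zero, yet the limiting decision boundary passes through the first training point.

### 5.2 Random Data

**Theorem 5.** *Consider linear models and $\gamma=0$.*

*(a) Let the entries of $A$ be independent uniform signs, with $N$ odd. With probability at least $1-CN^3/d$, where $C$ depends only on $c$, the continuous CD dynamics started from $x_0=p_0=0$ satisfy*

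$$
\frac{x(t)}{\sqrt{2t/c}}\longrightarrow\operatorname{sign}(a_1+\dots+a_N),
$$

*and this binary vector has positive margin.*

*(b) Let the entries of $A$ be independent standard Gaussians. Suppose that $d\to\infty$ and that $N/d$ tends to a limit in $(\log_23,\,2)$. With probability tending to one, the data are separable and every trajectory of CD and iKFAD undergoes margin collapse.*

*Proof.* See Appendix D. ∎

## 6 Conclusion

Without linear friction, CD and iKFAD replace margin maximization by a quantization problem. The coefficient $c$, or $1/(\alpha\rho)$ for iKFAD, sets the scale of the weights but does not enter that problem. A positive normalized margin survives only if the weights become exactly ternary in direction. For CD on smooth models, they are then binary for almost every initial condition.

**Limitations and Future Work.** The results are asymptotic, concern data that can be fitted, and assume no weight decay. We report no experiments and do not estimate when this regime begins in large networks. Under margin collapse, we prove convergence to a single direction only for generic linear data, and we do not show that the limit is a local minimizer of (Q). For networks, the Fritz John condition can be uninformative where the qualification fails. The discrete analysis covers CD on linear models only.

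## A Continuous Convergence Analysis

### A.1 Dynamical Properties

**Lemma 1.** *Every solution of (3) satisfies $\int_0^\infty(\gamma\|p\|^2+\|\xi\|^2)\,dt<\infty$. Moreover, $H(t)\to0$ in each of the following cases:*

*(a) $\gamma=0$ and $H(t_0)<\ell(0)$ for some $t_0$;*

*(b) $\gamma\ge0$, the model is linear and the data are separable.*

*Proof.* We have $\dot H=-\gamma\|p\|^2-\xi\cdot[p]^2$. Hence $H$ is nonincreasing, $p$ is bounded, and both dissipation terms are integrable. Taking the inner product of the last equation of (3) with $\xi$ gives

$$
\frac\theta2\|\xi(t)\|^2+\int_0^t\|\xi\|^2\le\frac\theta2\|\xi(0)\|^2+cH(0).
$$

This proves the first claim and shows that $\theta\xi$ is bounded. Since $\xi\in L^2$, we have $\int_0^t\|\xi\|_1=o(t^{1/2})$. We also have

$$
c\int_0^t\|p\|^2\le\int_0^t\|\xi\|_1+\theta\|\xi(t)\|_1,\qquad \|\xi\star p\|\le\|\xi\|_1^{1/2}\big(\xi\cdot[p]^2\big)^{1/2}.
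$$

By the Cauchy–Schwarz inequality,

$$
\int_0^t\|p\|^2=o(t^{1/2}),\qquad \|x(t)\|+\int_0^t\|p\|=o(t^{3/4}),\qquad \int_0^t\|\xi\star p\|=o(t^{1/4}). \tag{7}
$$

In case (a), $q_{\min}(x(t))$ is bounded below by a positive constant for $t\ge t_0$. Whenever $q_{\min}(x)\ge0$, homogeneity and (2) give

$$
-x\cdot\nabla f(x)=L\sum_kq_k(x)\lambda(q_k(x))\ge\frac L2\,q_{\min}(x)f(x). \tag{8}
$$

Thus $\frac d{dt}(x\cdot p)\ge\kappa H-\|x\|\,\|\xi\star p\|$ for some $\kappa>0$. Integrating and using (7) yields $\int_{t_0}^tH=o(t)$. As $H$ is monotone, $H\to0$.

In case (b), $\lambda\ge\kappa\ell$ on $\{\ell\le H(0)\}$ for some $\kappa>0$. Therefore

$$
\frac d{dt}(v_*\cdot p)\ge\kappa m_*f-\gamma\|p\|-\|\xi\star p\|.
$$

By (7), $\int_0^tf=o(t)$ and $\int_0^tH=o(t)$, so again $H\to0$. ∎

### A.2 The Lyapunov Function

Let $\gamma=0$, put $z=\zeta-[y]^2$, and define

$$
\mathcal W=\frac12\|w\|^2+Q(y)+\phi+\frac\varepsilon4\|z\|^2 .
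$$

**Lemma 2.** *At almost every time at which $q_{\min}(x)\ge8/L$ and $\varepsilon\le1/6$, we have $F\cdot y\ge4\phi$ and*

$$
\mathcal W'\le-\frac14\big(\|y\star w\|^2+\|z\|^2\big)-\frac12F\cdot y+\varepsilon(4\mathcal W+d). \tag{9}
$$

*Proof.* The first claim is (8) multiplied by $c^2s^2$. From (4),

$$
\Big(\tfrac12\|w\|^2+Q+\phi\Big)'=-\sum_i\big(\zeta_iw_i^2+z_iy_iw_i\big)+2\phi-F\cdot y .
$$

Fix a coordinate and drop its index. Since $\varepsilon'=-2\varepsilon$, the third equation of (4) gives

$$
(\varepsilon z)'=w^2+2yw-z+2\varepsilon(y^2-yw).
$$

Hence

$$
\Big(\frac\varepsilon4z^2\Big)'=\frac\varepsilon2z^2+\frac z2(\varepsilon z)'=\frac12zw^2+zyw-\frac12z^2+\varepsilon z\Big(\frac z2+y^2-yw\Big).
$$

These identities also hold for $\theta=0$, where $z=w^2+2yw$. The total contribution of this coordinate to $\mathcal W'$ is

$$
-\frac12(\zeta+y^2)w^2-\frac12z^2+\varepsilon z\Big(\frac z2+y^2-yw\Big).
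$$

The last term is at most $\frac\varepsilon2(3z^2+y^4+y^2w^2)$. Since $\zeta\ge0$ and $\varepsilon\le1/6$, the contribution is at most $-\frac14(y^2w^2+z^2)+\frac\varepsilon2y^4$. Now sum over coordinates, and use $\|y\|_4^4\le8Q(y)+2d$ and $2\phi\le\frac12F\cdot y$. ∎

### A.3 Proof of Theorem 1

By Lemma 1, $q_{\min}(x(t))\to\infty$, so (9) holds for large $\tau$. The function $\varepsilon=(\theta/c)\mathrm e^{-2\tau}$ is integrable. By Grönwall's inequality $\mathcal W$ is bounded, and (9) then shows that it converges. It also follows that $y$, $w$ and $\varepsilon\|z\|^2$ are bounded, and that

$$
\int^\infty\big(\|y\star w\|^2+\|z\|^2+F\cdot y+\phi\big)\,d\tau<\infty. \tag{10}
$$

Write $\langle\cdot\rangle_\tau$ for the average over $[\tau,\tau+1]$.

**Step 1: the rescaled motion comes to rest.** By (4),

$$
w_i^2=(\varepsilon\zeta_i)'+z_i-2y_iw_i .
$$

We have $\varepsilon\zeta=\varepsilon z+\varepsilon[y]^2\to0$, so (10) gives $\langle\|w\|^2\rangle_\tau\to0$. Hence the oscillation of $y$ on $[\tau,\tau+1]$ tends to zero. The same then holds for $K=\mathcal W-Q(y)\ge0$. Since also $\langle K\rangle_\tau\to0$, we obtain $K\to0$. Thus $w\to0$, $\phi\to0$, and $Q(y)$ converges.

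**Step 2: balance of forces.** By Step 1 and (10), $\langle\|\zeta\star u-[y(\tau)]^3\|\rangle_\tau\to0$. Averaging the second equation of (4) gives

$$
\langle F\rangle_\tau=\nabla Q(y(\tau))+o(1). \tag{11}
$$

Averaging the identity

$$
(y\cdot w)'=\|w\|^2+\|y\|^2-y\cdot(\zeta\star u)+F\cdot y
$$

gives $\|y\|_4^4-\|y\|^2\to0$. Therefore $4Q(y)=d-\|y\|^2+o(1)$, and $\|y\|$ converges to some $R\le\sqrt d$. Since $\|y\|_4\le\|y\|$, either $R=0$ or $R\ge1$. The rescaled energy $\mathcal E=2ctH=\frac12\|u\|^2+\phi$ tends to $R^2/2$.

**Step 3: $R\ne0$.** The function $\mathcal E$ is positive, and

$$
\mathcal E'=2\mathcal E-\zeta\cdot[u]^2\ge2\mathcal E\,(1-\|\zeta\|).
$$

If $R=0$, then $\langle\|\zeta\|\rangle_\tau\to0$ by (10). This forces $\log\mathcal E\to\infty$, a contradiction.

**Step 4: stationarity.** Suppose $y(\tau_j)\to\bar y$ with $\tau_j\to\infty$. Then $\bar y$ is feasible, and $y\to\bar y$ uniformly on the intervals $[\tau_j,\tau_j+1]$. Let $I$ be the active set of $\bar y$. By homogeneity,

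$$
F=\sum_k\Lambda_kG_k,\qquad G_k\in\partial q_k(y),\qquad \Lambda_k=c^2s^{L+2}\lambda\big(s^Lq_k(y)\big)>0. \tag{12}
$$

For $k\notin I$, (2) shows that $\Lambda_k\to0$ uniformly on these intervals. For $k\in I$, set $\nu_{kj}=\langle\Lambda_k\rangle_{\tau_j}$ and $G_{kj}=\langle\Lambda_kG_k\rangle_{\tau_j}/\nu_{kj}$. Upper semicontinuity and convexity give $\operatorname{dist}(G_{kj},\partial q_k(\bar y))\to0$. By (11),

$$
\sum_{k\in I}\nu_{kj}G_{kj}\longrightarrow\nabla Q(\bar y). \tag{13}
$$

Dividing by $1+\sum_{k\in I}\nu_{kj}$ and passing to a subsequence gives the Fritz John condition.

**Step 5: the dichotomy.** A limit point with $q_{\min}>0$ has $I=\emptyset$, so (13) places it in $\{-1,0,1\}^d$. Since $q_{\min}$ is continuous, such a point is isolated in the limit set. The limit set of a bounded continuous curve is connected, so $y$ converges to this point. The loss asymptotics follow from $\log(1/f(x))=s^Lq_{\min}(y)+O(1)$.

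If there is no such limit point, then $q_{\min}(y)\to0$. As $\|y\|\to R\ge1$, this is margin collapse. ∎

### A.4 Proof of Theorem 2

**(a)** Choose a closed ball $U$ about $\sigma$, of radius at most $1/2$, on which $q_{\min}\ge m>0$. Let $Q_0=\min_{\partial U}Q>0$. System (3) is autonomous, and a shift of time does not change the limit of $y$. We may therefore start at a large time $t=T$.

Take $y=u=\sigma$ and $\zeta=(1,\dots,1)$ at that time. As $T\to\infty$, we have $H(T)\to0$ and

$$
\mathcal W_T=\phi\le2cTN\exp\big(-m(2T/c)^{L/2}\big)\to0 .
$$

For large $T$, Lemma 2 applies as long as $y\in U$. It gives

$$
4\mathcal W+d\le(4\mathcal W_T+d)\,\mathrm e^{\theta/T}.
$$

Fix $T$ so large that the right side is below $4Q_0+d$ and $H(T)<\ell(0)$. Both strict inequalities persist for nearby initial states, and from those states $y$ never reaches $\partial U$. By Theorem 1, $y$ converges to a point of $U\cap\{-1,0,1\}^d=\{\sigma\}$.

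**(b)** Under quantization, (12) gives $\|F\|\le Cs^{L+2}\mathrm e^{-\kappa s^L}$ for large $s=\mathrm e^\tau$, with $\kappa>0$. Suppose that $\bar y_i=0$. Then $u_i\to0$. Since $u_i'=(1-u_i^2)u_i+F_i$, we eventually have $|u_i|'\ge-|F_i|$. Hence, for large $\tau$,

$$
|u_i(\tau)|\le\int_\tau^\infty|F_i|\le \mathrm e^{-7d\tau}.
$$

For an integer $T$, let $Z_{i,T}$ be the closed set of states $(y,u)$ at $\tau=T$ whose orbits satisfy

$$
\|y\|^2\le 2d,\qquad \|u\|^2\le2d,\qquad |u_i|\le \mathrm e^{-7d\tau}\qquad\text{for all }\tau\ge T.
$$

The vector field $(u-y,\ u-[u]^3+F(y,\tau))$ is $C^1$ and has divergence $-3\|u\|^2$. Liouville's formula gives

$$
\mathrm e^{-6d(\tau-T)}\operatorname{vol}(Z_{i,T})\le C\mathrm e^{-7d\tau}\qquad(\tau\ge T),
$$

so $Z_{i,T}$ is null. The map from $(x_0,p_0)$ to the state at $\tau=T$ is a diffeomorphism onto its image. The initial conditions in question therefore lie in a countable union of null sets. ∎

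## B Linear Classifiers

### B.1 Proof of Theorem 3(a)

By Lemma 1(b), Theorem 1 applies. In (13) we now have $G_{kj}=a_k$. A finitely generated cone is closed, so every limit point is a KKT point.

It remains to show that, for almost every $A$, there are only countably many nonzero KKT points. The connected limit set is then a single point. KKT points whose multipliers all vanish lie in $\{-1,0,1\}^d$. Every other nonzero KKT point gives, for some nonempty set $I$ of rows, a zero of

$$
\Psi(y,\nu,A_I)=\big([y]^3-y-A_I^\top\nu,\ A_Iy\big),\qquad y\ne0,\quad\nu\ne0 .
$$

At such a zero, $\|y\|_4^4=\|y\|^2$. Suppose that $(v,\omega)$ is orthogonal to the range of $D\Psi$ there. Varying $A_I$ gives $\omega y^\top=\nu v^\top$, so $(v,\omega)=\kappa(y,\nu)$ for some $\kappa\in\mathbb R$. Varying $y$ in the direction $y$ then gives

$$
0=\kappa\big(3\|y\|_4^4-\|y\|^2\big)=2\kappa\|y\|^2 .
$$

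Thus $\kappa=0$, and $0$ is a regular value of $\Psi$. By the parametric form of Sard's theorem, $0$ is a regular value of $\Psi(\cdot,\cdot,A_I)$ for almost every $A_I$. This map is between spaces of equal dimension, so its zeros are isolated and hence countable. There are finitely many sets $I$. ∎

### B.2 Proof of Theorem 3(b)

By Lemma 1, $H\to0$ and $p,\xi\in L^2$, so $\xi\star p\in L^1$. Define

$$
X(t)=x(t)+\frac1\gamma\Big(p(t)-\int_t^\infty\xi\star p\Big).
$$

Then $X-x\to0$ and $\gamma\dot X=-\nabla f(x)$. All margins tend to infinity, so (2) gives

$$
\lambda(a_k\cdot x)\sim\lambda(a_k\cdot X)\sim\ell(a_k\cdot X).
$$

Taking the inner product with $v_*$ shows that $\|\nabla f(X)\|\ge m_*\sum_k\lambda(a_k\cdot X)$. Hence $\|\nabla f(x)-\nabla f(X)\|=o(\|\nabla f(X)\|)$, and

$$
\frac d{dt}\log\frac1{f(X)}=(1-o(1))\frac{\|\nabla f(X)\|}{f(X)}\|\dot X\|\ge(m_*-o(1))\|\dot X\| .
$$

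Integrate, and use $\|X\|\to\infty$ and $\log(1/f(X))=q_{\min}(X)+O(1)$. This gives $\liminf q_{\min}(X)/\|X\|\ge m_*$. Since $v_*$ is the unique maximizer, $X/\|X\|\to v_*$, and likewise $x/\|x\|\to v_*$. ∎

## C Discrete Convergence Analysis

We prove Theorem 4. Write $h=\delta t\le1$, and use the variables of Section 2 with $\varepsilon=0$. The symbol $F$ always refers to the full gradient.

**Entering the asymptotic region.** Along the continuous CD solution from $(x_0,p_0)$, the function $\mathcal W$ is bounded for $t\ge1$, say by $M-2$. Fix $T\ge1$ such that $t\ge T$ and $\phi\le M$ imply $q_{\min}(x)\ge8$, and hence $F\cdot y\ge4\phi$.

One epoch of (6) approximates the CD flow over time $Bh$ with local error $O(h^2)$, uniformly on compact sets and over the batches. The iterates therefore converge to the continuous solution on $[0,T+1]$ as $h\to0$. For small $h$, we have $\mathcal W\le M-1$ at the first epoch boundary after $T$.

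**One epoch.** Consider an epoch that starts at a time $t\ge T$ with $\mathcal W\le M$. All quantities below are evaluated at its start, and $\Delta$ denotes the increment over the epoch. Implied constants depend only on $A,c,B,M$. We have $y,u,\phi=O(1)$ and $f\le H=O(1/t)$.

By (2), $f(x+e)\le \mathrm e^{C\|e\|}f(x)$, and the gradient and Hessian of each batch loss are $O(f)$. Induction over the $B$ steps shows that the intermediate positions are $x+O(hH^{1/2})$ and the intermediate momenta are $p+O(h(H^{3/2}+f))$. Each example is used once, and $v(1+2chv^2)^{-1/2}=v-chv^3+O(h^2|v|^5)$. Therefore

$$
\begin{aligned}
\Delta p&=-Bh\big(c[p]^3+\nabla f\big)+O\big(h^2H^{1/2}(H^2+f)\big),\\
\Delta x&=Bh\,p+O\big(h^2(H^{3/2}+f)\big),\\
\Delta f&=Bh\,\nabla f\cdot p+O(h^2Hf).
\end{aligned}\tag{14}
$$

Put $\eta=Bh/(2t)$ and $\mathcal R=\eta^2+h\eta\phi$, so that $\mathcal R$ is of the same order as $h^2(t^{-2}+f)$. Over the epoch, $s$ is multiplied by $\sqrt{1+2\eta}$. Since $\|F\|=O(t^{1/2}\phi)$, we have $\eta^2(1+\|F\|)^2=O(\mathcal R)$. Rescaling (14) gives

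$$
\begin{aligned}
\Delta y&=\eta w+O(\mathcal R),\\
\Delta w&=\eta\big(y-[u]^3+F\big)+O(\mathcal R),\\
\Delta\phi&=\eta(2\phi-F\cdot u)+O(\mathcal R).
\end{aligned}\tag{15}
$$

In particular, $\|\Delta y\|^2+\|\Delta w\|^2=O(\mathcal R)$. By Taylor's formula, $\Delta\mathcal W$ equals $\eta$ times the right side of (5), up to $O(\mathcal R)$. We now use $(a-b)(a^3-b^3)\ge\frac14(a-b)^4$ and $F\cdot y\ge4\phi$. For small $h$, the error $O(h\eta\phi)$ is absorbed, and

$$
\Delta\mathcal W\le-\frac\eta4\big(\|w\|_4^4+F\cdot y\big)+C\eta^2 .
$$

The sum of $\eta^2$ over all epochs after $T$ is $O(h)$. For small $h$, induction gives $\mathcal W\le M$ at every later epoch boundary. It follows that $\mathcal W$ converges and that

$$
\sum\eta\big(\|w\|_4^4+F\cdot y+\phi\big)<\infty,\qquad\sum\mathcal R<\infty. \tag{16}
$$

**Identifying the limit.** We have $\eta\to0$ and $\sum\eta=\infty$. Each late epoch therefore begins a block of consecutive epochs with $1\le\sum\eta\le2$. We use $\eta$-weighted averages over these blocks in place of $\langle\cdot\rangle_\tau$.

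By (15) and (16), the oscillation of $y$ on a block tends to zero, as does the average of $K=\mathcal W-Q(y)$. As in Step 1 of Appendix A.3, $w\to0$, $\phi\to0$, and $Q(y)$ converges. Summing the equation for $\Delta w$ over a block gives (11). Summing

$$
\Delta(y\cdot w)=\eta\big(\|w\|^2+\|y\|^2-y\cdot[u]^3+F\cdot y\big)+O(\mathcal R)
$$

gives $\|y\|_4^4-\|y\|^2\to0$. So $\|y\|\to R\in\{0\}\cup[1,\sqrt d]$ and $4ctH\to R^2$.

To exclude $R=0$, note that (14) gives $\Delta H=-cBh\|p\|_4^4+O(h^2H^2)=O(hH^2)$. Since $0<H\to0$, we eventually have $\Delta(1/H)=O(h)$. Thus $1/H=O(t)$ and $R>0$.

Step 4 of Appendix A.3 uses only (11), (12) and the vanishing oscillation of $y$, so it applies unchanged. The limit set is connected because $y$ is bounded and $\Delta y\to0$, so Step 5 and Appendix B.1 apply as well. Within an epoch, $y$ and $u$ change by $o(1)$ and $f$ changes by a factor $1+o(1)$. The conclusions therefore hold for all iterates. ∎

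## D Random Data

### D.1 Proof of Theorem 5(a)

Let $b=\sum_ka_k$. We may assume $d\ge C_0N^3$ for a large constant $C_0=C_0(c)$, since otherwise the claim is vacuous. Below, $C$ denotes absolute constants, and $\varepsilon_0>0$ is a small absolute constant fixed in Step 2.

**Step 1: properties of the data.** Let $\Gamma=AA^\top/d-I_N$. Then $\mathbb E\|\Gamma\|_F^2=\mathbb E\|\Gamma\mathbf 1\|^2=N(N-1)/d$. By Markov's inequality, outside an event of probability $O(N^3/d)$,

$$
\|\Gamma\|\le1,\qquad\|\Gamma\mathbf 1\|\le\varepsilon_0/\sqrt N. \tag{17}
$$

For fixed $k$, the variables $S_{ki}=a_{ki}b_i-1$ are independent copies of a sum $S$ of $N-1$ uniform signs. Let $\pi_j=\mathbb P(S=j)$, and let $\hat\pi_{kj}$ be the fraction of indices $i$ with $S_{ki}=j$. Since $N$ is odd, $\pi_0\ge1/(2\sqrt N)$. Set

$$
D_k=\sum_j(1+3|j|)\,|\hat\pi_{kj}-\pi_j| .
$$

The variable $S$ takes $N$ values and $\mathbb ES^2\le N$. By Cauchy–Schwarz,

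$$
\mathbb ED_k\le\sum_j(1+3|j|)\sqrt{\pi_j/d}\le\frac{CN}{\sqrt d}\le\frac1{8\sqrt N}.
$$

Replacing one $S_{ki}$ by an independent copy $S'$ changes $D_k$ by at most $(2+3|S_{ki}|+3|S'|)/d$. The Efron–Stein inequality gives $\operatorname{Var}D_k\le CN/d$. By Chebyshev's inequality and a union bound, $\max_kD_k\le1/(4\sqrt N)$ outside an event of probability $O(N^3/d)$. We assume this bound and (17) from now on.

Let $\psi$ be odd, nondecreasing, and concave on $[0,\infty)$, and let $\beta\in[1,3/2]$. Pairing $j$ with $-j$ gives $\mathbb E\psi(\beta S+\frac12)\ge\pi_0\psi(\frac12)$. Concavity gives $|\psi(\beta j+\frac12)|\le(1+3|j|)\psi(\frac12)$. Hence, simultaneously for all such $\psi$ and $\beta$ and all $k$,

$$
\frac1d\sum_i\psi\big(\beta S_{ki}+\tfrac12\big)\ge(\pi_0-D_k)\,\psi(\tfrac12)\ge\frac{\psi(1/2)}{4\sqrt N}. \tag{18}
$$

**Step 2: the initial impulse.** Put $r=\sqrt d\,t$, $P=\sqrt d\,p$, $q=Ax$ and $\tilde c=cd^{-3/2}\le1/2$. In this appendix a prime denotes $d/dr$. The dynamics are

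$$
q'=AP/d,\qquad P'=A^\top\lambda(q)-\tilde c[P]^3 .
$$

Let $\bar q$ solve the scalar equation $\bar q''=\lambda(\bar q)$ with $\bar q(0)=\bar q'(0)=0$. By conservation of energy, $\bar q'$ increases to $\sqrt{2\ell(0)}\in(1,3/2)$. In particular, $\bar q(r)\ge r-C$. Define

$$
e=q-\bar q\mathbf 1,\qquad m=\int_0^r\big(\lambda(q)-\lambda(\bar q)\mathbf 1\big),\qquad J=\tilde c\int_0^r[P]^3 .
$$

Then

$$
P=\bar q'b+A^\top m-J,\qquad e'=\bar q'\,\Gamma\mathbf 1+(I_N+\Gamma)m-AJ/d .
$$

Let $r_1=d^{1/4}$, and consider the largest initial subinterval of $[0,r_1]$ on which

$$
\|e'\|\le\tfrac12,\qquad\|P-\bar q'b\|_\infty\le\tfrac14. \tag{19}
$$

There $\|P\|_\infty\le2N$. Since $N\le d^{1/3}$ and $C_0$ is large,

$$
\|J\|_\infty\le8cN^3d^{-5/4}\le8c\,d^{-1/12}/\sqrt N\le\varepsilon_0/\sqrt N .
$$

By (17), $\|A\|\le\sqrt{2d}$, so $\|AJ\|/d\le\sqrt2\,\|J\|_\infty$.

On the same interval, $q_k\ge r/2-C$. Let $E(r)=\max_{[0,r]}\|e'\|$. The bound on $\ell''$ in (2) gives $\|m'\|\le C\mathrm e^{-r/2}\|e\|\le Cr\mathrm e^{-r/2}E(r)$. Therefore

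$$
E(r)\le\frac{3\varepsilon_0}{\sqrt N}+C\int_0^r\varrho\,\mathrm e^{-\varrho/2}E(\varrho)\,d\varrho .
$$

By Grönwall's inequality, $E$ and $\|m\|$ are at most $C\varepsilon_0/\sqrt N$. Hence

$$
\|P-\bar q'b\|_\infty\le\sqrt N\|m\|+\|J\|_\infty\le C\varepsilon_0 .
$$

For small $\varepsilon_0$, both inequalities in (19) are strict, so they hold up to $r_1$. With $\beta=\bar q'(r_1)\in[1,3/2]$, we obtain

$$
\|P(r_1)-\beta b\|_\infty\le\tfrac14,\qquad q_k(r_1)\ge r_1/2-C .
$$

**Step 3: the remaining motion.** Now measure $r$ from $r_1$. Let $\psi_r(v)=v/\sqrt{1+2\tilde crv^2}$ be the free flow, and write $P_i(r)=\psi_r(v_i(r))$. This representation persists while $v$ is bounded, and

$$
v_i'=(1+2\tilde crv_i^2)^{3/2}\big(A^\top\lambda(q)\big)_i,\qquad\|v(0)-\beta b\|_\infty\le\tfrac14 .
$$

Consider the largest initial interval on which $\|v-\beta b\|_\infty\le\frac12$. There $|v_i|\le2N$ and $a_{ki}v_i\ge\beta S_{ki}+\frac12$. By (18),

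$$
q_k'=\frac1d\sum_i\psi_r(a_{ki}v_i)\ge\frac1{4\sqrt{N(4+r)}} .
$$

So $q_k\ge r_1/2+\frac12\sqrt{r/N}-C$. The total variation of $v_i$ on this interval is therefore at most

$$
CN\mathrm e^{-r_1/2}\int_0^\infty(1+4N^2r)^{3/2}\mathrm e^{-\frac12\sqrt{r/N}}\,dr\le CN^{13/2}\mathrm e^{-d^{1/4}/2}\le\frac18,
$$

for large $C_0$. Thus $\|v-\beta b\|_\infty\le3/8$ on the interval, which must then be $[0,\infty)$.

Each $b_i$ is an odd integer, so $v_i$ keeps the sign of $b_i$ and $|v_i|\ge1/2$. It follows that $P_i\sim\operatorname{sign}(b_i)(2\tilde cr)^{-1/2}$, that is, $p_i\sim\operatorname{sign}(b_i)(2ct)^{-1/2}$. Integration gives $y\to\operatorname{sign}(b)$.

Finally, the $S_{ki}$ are even, so $\operatorname{sign}(\beta S_{ki}+\frac12)=a_{ki}\operatorname{sign}(b_i)$. Taking $\psi=\operatorname{sign}$ in (18) gives $a_k\cdot\operatorname{sign}(b)\ge d/(4\sqrt N)>0$ for every $k$. ∎

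### D.2 Proof of Theorem 5(b)

By Wendel's theorem [18], the data are separable with probability $2^{1-N}\sum_{j=0}^{d-1}\binom{N-1}{j}$. This tends to one when $\lim N/d<2$.

A fixed nonzero vector has positive margin with probability $2^{-N}$. The probability that some vector of $\{-1,0,1\}^d$ has positive margin is therefore at most $3^d2^{-N}$, which tends to zero when $\lim N/d>\log_23$. If the data are separable and no such vector exists, Theorem 3(a) leaves margin collapse as the only alternative. ∎
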